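# Consensus, MAP Optimality and Convergence Time of Belief Propagation in Sensor Networks

Claude

*Autonomous unpublished manuscript*

Abstract— **We study $n$ sensors that hold conditionally independent observations of one event and run synchronous belief propagation over a fixed directed network. Alanyali, Venkatesh, Savas and Aeron showed that the beliefs concentrate on the maximizers of a weighted likelihood when the non-backtracking matrix of the network is primitive. We remove this assumption and give necessary and sufficient conditions on an arbitrary directed network for a) consensus and b) consensus on the centralized MAP estimate, in each case for almost all positive local likelihoods. In particular, a connected network of two-way links yields the MAP estimate exactly when it has at most one cycle, or is regular and not bipartite.**

**We also determine how long consensus takes. Among strongly connected networks that have more than one cycle and reach consensus, the worst-case number of rounds for a fixed accuracy is $n^{(3+o(1))n}$. It is $n^{(2+o(1))n}$ if all links are two-way. Both values are attained by networks with a primitive matrix.**

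## I. Introduction

A sensor network without a fusion center has to make its decisions through local exchanges. Belief propagation [13] is an attractive protocol for this purpose, since it needs no routing and is exact on trees. On a network with cycles, however, an observation reaches a sensor many times. Whether the sensors then agree, whether they agree on the right answer, and how long they take all depend on the topology.

These questions have been approached from several directions. In the inference literature, Weiss [17] analyzed the repeated counting of evidence, particularly on a single loop. In the control literature, Alanyali, Venkatesh, Savas and Aeron [1] wrote the log-messages of the hypothesis testing problem as a linear system. Their main result [1, Theorem 4.1] says that, if the system matrix is primitive, the beliefs concentrate on the maximizers of a likelihood weighted by a Perron vector. They treat trees and rings separately, and observe that equal weights give the MAP estimate. Subsequent work [16], summarized in [10], covers regular graphs and certain random graphs, and handles general networks by changing the protocol. The schemes of [8], [10], [11] also change the protocol. In social learning, Rahimian and Jadbabaie [14] obtain a centrality-weighted consensus for a related rule that allows backtracking, with equal weights on balanced regular networks.

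This paper keeps the protocol of [1] and strengthens its main theorem in three ways.

1. Theorem 4.1 replaces primitivity by a necessary and sufficient condition that applies to every directed network.
2. Theorem 4.2 lists, in combinatorial terms, all networks on which the consensus is the MAP estimate. Regularity is neither necessary nor sufficient.
3. Theorem 4.3 gives a finite-time version for strongly connected networks with more than one cycle, with the exact worst-case exponent.

To our knowledge these results are new. Several of the tools are known. The weights of [1] are now called non-backtracking centralities [9], and the elimination of link variables in the proof of Theorem 4.2 is in the spirit of the Ihara–Bass reduction [2], [5]. Polynomial growth along chains of components is classical [15]. The proof of Theorem 4.3 uses Parry's Markov chain [12] and a variance identity familiar for nonreversible chains [4]. The closest work on rates is that of Coles and Pavlov [3] on spectral gaps of general primitive matrices. They obtain exponentially small gaps from cliques joined by long paths, and our slow networks also combine a dense part with a long path. The exponents here come from finding how far a non-backtracking walk may have to travel in order to turn around.

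Section II describes the model, Section III expresses the beliefs through walk counts, and Section IV states and proves the results.

## II. Setup

Let $\mathcal H=\{H_1,\dots,H_M\}$, $M\ge2$, be the hypotheses, with prior $\pi_o$. Each sensor $v$ in a set $V$ of size $n\geq 2$ observes a value $x_v$, which has density $f^v_h$ under hypothesis $h$. The observations are conditionally independent. We assume that the *potentials*
$$\phi_v(h)=f_h^v(x_v)\,\pi_o(h)^{1/n}$$
are positive, and write $u^h(v)=\log\phi_v(h)$. A MAP estimate is a maximizer of $\sum_v u^h(v)$.

The network is a directed graph $G=(V,E)$ without loops or parallel links. A link $e=(s(e),d(e))$ is *two-way* if its reverse $\bar e$ belongs to $E$, and *one-way* otherwise. The network is two-way if all its links are. Let $\tilde G$ be the underlying simple undirected graph. The word *cycle* always refers to $\tilde G$. A *component* is a strongly connected component of $G$, and it is a *source* if no link enters it.

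A link $f$ *follows* $e$ if $s(f)=d(e)$ and $f\ne\bar e$. The pair $(e,f)$ is then a *transition* at the sensor $d(e)$. A *walk* of length $j$ is a sequence of $j$ links, each following the previous one, so walks never backtrack. A single sensor is a walk of length $0$. A *path* is a walk with no repeated sensor, and a *circuit* is a walk whose first link follows its last. The *period* $p$ is the greatest common divisor of the circuit lengths.

## III. Belief Propagation

The messages and beliefs of [1] are
$$m_0^f(h)=1,\qquad m_k^f(h)=\phi_{s(f)}(h)\prod_{e:\,f\text{ follows }e}m_{k-1}^e(h),\qquad \hat\pi_k^v(h)\propto\phi_v(h)\prod_{e:\,d(e)=v}m_k^e(h).$$
Let $Z_j(v,w)$ be the number of walks of length $j$ from $w$ to $v$, and put
$$W_k(v,w)=\sum_{j=0}^kZ_j(v,w),\qquad t_k(v)=\sum_wW_k(v,w),\qquad q_k^v=\frac{W_k(v,\cdot)}{t_k(v)}.$$
By induction, $\log m_k^f(h)$ is the sum of $u^h$ over the starting points of all walks of length at most $k$ with last link $f$. Hence
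$$\hat\pi_k^v(h)\propto\exp\big(t_k(v)\,\langle q_k^v,u^h\rangle\big).\tag{1}$$

A *decision* of sensor $v$ at round $k$ is a maximizer of $\hat\pi_k^v$. We call $G$ a *consensus network* if, for Lebesgue-almost all potentials, one hypothesis is the only decision of every sensor for all large $k$. We call $G$ a *MAP network* if this hypothesis is also the MAP estimate.

*Lemma 3.1:* $G$ is a consensus network if and only if the vectors $q_k^v$, $v\in V$, converge to a common limit $\omega$. It is a MAP network if and only if, in addition, $\omega$ is uniform.

*Proof.* Suppose that the common limit exists. For almost all potentials $\langle\omega,u^h\rangle$ has a unique maximizer, and by (1) this is eventually every sensor's decision. It is the MAP estimate if $\omega$ is uniform.

Two distinct probability vectors $q,q'$ are linearly independent. So on a nonempty open set of potentials, $H_1$ is the unique maximizer of $\langle q,u^h\rangle$ and $H_2$ is the unique maximizer of $\langle q',u^h\rangle$. Applying this to two distinct limit points of the vectors $q_k^v$ proves the first converse. Applying it to $\omega$ and the uniform vector proves the second. ∎

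## IV. Main Result

Let $A=[a_{f,e}]_{E\times E}$, where $a_{f,e}=\mathbf 1\{f\text{ follows }e\}$. Let $\rho$ be its spectral radius, so that $\rho\le n$, and let $\alpha_k=\sum_{j=0}^k\rho^j$. For $j\ge0$,
$$Z_{j+1}(v,w)=\sum_{d(f)=v}\ \sum_{s(e)=w}(A^j)_{f,e}.\tag{2}$$
We write $\rho_K$ and $p_K$ for the spectral radius and period of the network induced on a component $K$, with $\rho_K=0$ for a single sensor.

We use two facts from Perron–Frobenius theory [6, Chapter 8]. The eigenvalues of maximal modulus of an irreducible nonnegative matrix are simple, and their number equals the period. A primitive matrix of order $N$ has a positive $J$th power for every $J\ge(N-1)^2+1$. We also use the fact that $A$ is irreducible for a connected two-way network that has minimum degree at least 2 and is not a ring [5, Proposition 2.3], [7].

*Lemma 4.1:* Let $G$ be strongly connected.

(a) If there is no cycle, then $\rho=0$ and $W_k(v,w)=1$ for $k\ge n-1$.

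(b) If there is exactly one cycle, then $\rho=1$ and $W_k(v,w)=ck+O(1)$, with $c>0$ independent of $v,w$.

(c) If there is more than one cycle, then $\rho>1$ and the links that lie on circuits form a single irreducible class $C$ of $A$. Moreover, there are sensors $z,z'$ such that all walks from $z$ to $z'$ have the same length modulo $p$.

(d) In cases (b) and (c) there are constants $c_1,c_2,\ell>0$ such that, for all $j,v,w$,
$$Z_j(v,w)\le c_1\rho^j,\qquad\sum_{i=j}^{j+\ell}Z_i(v,w)\ge c_2\rho^j.$$

*Proof.* (a) All links are two-way, and exactly one walk leads from any sensor to any other.

(b) Edges off the cycle are bridges, hence two-way. The cycle, of length $L$ say, can be traversed in at least one direction. Indeed, if it has a one-way link $g$, the path from $d(g)$ to $s(g)$ is the rest of the cycle. A sufficiently long walk from $w$ to $v$ goes directly to the cycle, circles it in a fixed direction, and goes directly to $v$. For each available direction there is exactly one such walk in every $L$ consecutive large lengths. This proves (b), and also (d) in this case.

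(c) A shortest path from a sensor to the sensor set of a circuit can be continued along the circuit, because its last link, if any, starts outside that set. Likewise, a circuit can be left along a shortest path to any sensor. We call this the *attachment property*.

Suppose that $G$ has a one-way link $g$. Together with a path from $d(g)$ to $s(g)$, it forms a circuit $\Gamma$. Since $g$ has no reverse, attachment gives walks from every circuit to $g$ and back. So $C$ is a single class. Every walk from $z=d(g)$ to $z'=s(g)$ is closed into a circuit by $g$, so its length is $-1$ modulo $p$.

If the block $A_C$ were a permutation matrix, $C$ would consist of the links of $\Gamma$. Every one-way link lies on a circuit, so all edges outside $\Gamma$ would be two-way. A second cycle supplies either a cycle edge-disjoint from $\Gamma$, or a path between two sensors of $\Gamma$ with no edge or interior sensor in $\Gamma$. Either yields a circuit with a link outside $\Gamma$, a contradiction.

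Now suppose that $G$ is two-way. All circuits lie in the *core*, which is obtained by repeatedly deleting leaves. The core is connected, has minimum degree at least 2, and is not a ring, so its links form one class $C$. It has a sensor $z$ of core degree at least 3, so again $A_C$ is not a permutation matrix. Label $C$ by its cyclic classes in $\mathbf Z_p$, so that each transition adds 1. Any two core links entering $z$ have a common successor in $C$, and hence the same label. Every core link leaving $z$ follows one of them. A walk from $z$ to $z'=z$ stays in the core, so its length is $0$ modulo $p$.

An irreducible 0–1 matrix that is not a permutation matrix has spectral radius greater than 1. This completes (c).

(d) In case (c), the nonzero eigenvalues of $A$ are those of $A_C$, with the same multiplicities. Thus $A^j=O(\rho^j)$. The class $C$ contains at least $\rho^j$ walks of length $j+1$. By attachment and irreducibility, each extends to a walk from $w$ to $v$ by adding boundedly many links. Each extension arises from boundedly many walks, which gives the lower bound. ∎

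In case (c), let $r$ and $l$ be nonnegative right and left eigenvectors of $A$ for $\rho$, normalized by $\sum_el_e=\sum_er_el_e=1$. If a walk with $j$ transitions has first link $e$ and last link $f$, the eigenvector equations give
$$r_f\ge\rho^{-j}r_e,\qquad l_e\ge\rho^{-j}l_f.\tag{3}$$
The vector $r$ is positive exactly on the links reachable from $C$, and $l$ exactly on the links that lead to $C$. By attachment, the weighted degrees
$$i(v)=\sum_{d(e)=v}r_e,\qquad\omega(v)=\sum_{s(e)=v}l_e\tag{4}$$
are positive. For primitive $A$, the vector $\omega$ is the weighted out-degree of [1].

*Theorem 4.1:* A directed network $G$ is a consensus network if and only if it is a two-way tree or satisfies all of the following:

(i) it has exactly one source component $R$;

(ii) $\rho_R=\rho\ge1$;

(iii) $\rho=1$ or $p_R=1$.

Under (i)–(iii), the limit $\omega$ vanishes outside $R$. On $R$ it is uniform if $\rho=1$, and is given by (4) for the network $R$ if $\rho>1$. For all positive potentials and all $v\in V$, we then have $\hat\pi_k^v(h)\to0$ whenever
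$$\prod_w\phi_w(h)^{\omega(w)}<\max_{h'}\prod_w\phi_w(h')^{\omega(w)}.$$

*Proof.* We apply Lemma 3.1 throughout.

*Strongly connected networks.* In cases (a) and (b) of Lemma 4.1, $q_k^v$ tends to the uniform vector. In case (c) with $p=1$, we have $\rho^{-j}A^j\to rl^{T}$. Then (2) gives $W_k(v,w)/\alpha_{k-1}\to i(v)\omega(w)$, as in [1], so $q_k^v\to\omega$.

Consider case (c) with $p>1$. By (d), both $W_k(z',z)$ and $t_k(z')$ are $\Theta(\rho^k)$. The walks of length $k+i$ ending at $z'$ are at most $n^i$ times as numerous as those of length $k$. So (d) also gives $t_k(z')-t_{k-1}(z')\ge c\rho^k$ for some $c>0$. By (c), $W_k(z',z)=W_{k-1}(z',z)$ for infinitely many $k$. At these rounds
$$\frac{q_k^{z'}(z)}{q_{k-1}^{z'}(z)}=\frac{t_{k-1}(z')}{t_k(z')}$$
is bounded away from 1. Since $q_k^{z'}(z)$ is eventually bounded away from 0, it does not converge.

*Necessity in general.* Links between components are one-way. A walk is therefore an unconstrained concatenation of walks inside successive components and the links joining them. In particular $\rho=\max_K\rho_K$.

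Let $G$ be a consensus network. Walks ending in a source stay in that source, so (i) holds and $\omega$ vanishes outside $R$. The case $G=R$ has been settled. Suppose that $G\ne R$ and (ii) fails.

If $\rho=0$, then $t_k(v)$ is bounded, while $W_k(v,v)\ge1$ for any $v\notin R$. If $\rho>\rho_R$, choose a component $K$ with $\rho_K=\rho$ that cannot be reached from another such component, and let $v\in K$. The number of walks of length $j$ ending at $v$ is a finite sum of convolutions. Each has one factor that is $O(\rho^j)$, and its other factors have smaller exponential order. Hence $t_k(v)=O(\alpha_k)$, while $W_k(v,v)\ge c\alpha_k$ by (d).

In both cases $q_k^v(v)$ does not tend to $0$, a contradiction. Thus (ii) holds, and (iii) follows from the strongly connected case applied to $R$.

*Sufficiency in general.* We prove by induction along the order of the components that
$$q_k^v\to\omega\quad\text{and}\quad t_k(v)=\Theta(k^{\sigma(v)}\alpha_k)\ \text{ for some integer }\sigma(v)\ge0.$$
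This holds on $R$. Let $v$ belong to another component $K$. Splitting a walk at the link by which it enters $K$ gives
$$W_k(v,\cdot)=W_k^K(v,\cdot)+\sum_{(x,y)}\sum_{j=0}^{k-1}Z_j^K(v,y)\,W_{k-1-j}(x,\cdot).\tag{5}$$
Here $(x,y)$ ranges over the links entering $K$, and the superscript restricts walks to $K$. Let $\sigma=\max_x\sigma(x)$ and fix $k_0$. Call the first term of (5), and the terms with $k-1-j\le k_0$, *exceptional*.

If $\rho_K<\rho$, then $Z_j^K=O(\beta^j)$ for some $0<\beta<\rho$, and each $Z^K_j(v,y)$ is positive for some $j$. The double sum has total mass $\Theta(k^\sigma\alpha_k)$, and the exceptional terms have mass $o(\alpha_k)$.

If $\rho_K=\rho$, then by (d) the double sum has mass $\Theta(k^{\sigma+1}\alpha_k)$, and the exceptional terms have mass $O(\alpha_k)$.

In either case, up to a vanishing error, $q_k^v$ is a convex combination of vectors $q_i^x$ with $i>k_0$. Since $k_0$ is arbitrary, the induction is complete. The last assertion of the theorem follows from (1), because $t_k(v)\to\infty$. ∎

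*Example 4.1:* (Cascades) Let one ring feed another through a one-way link. The two rings have the same spectral radius, and consensus holds. The observations of the second ring receive zero limiting weight, even at its own sensors. Consensus is lost if a chord is added to the second ring, or if the first is replaced by a tree. □

We next identify the networks on which the consensus is correct. Let $a(v)$ and $b(v)$ be the numbers of one-way and two-way links leaving $v$.

*Theorem 4.2:* A directed network is a MAP network if and only if it is strongly connected and either

(i) it has at most one cycle, or

(ii) $p=1$ and the pair $(a(v),b(v))$ is the same at all sensors.

In particular, a connected two-way network is a MAP network if and only if it has at most one cycle, or is regular and not bipartite.

*Proof.* A uniform $\omega$ has full support, so Theorem 4.1 forces strong connectivity. Lemma 4.1 settles networks with at most one cycle. For the others $\rho>1$, and $p=1$ is necessary. It remains to decide when the vector $\omega$ in (4) is uniform.

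With $l_{\bar e}=0$ for one-way $e$, the left eigenvector equation reads
$$\rho\,l_e+l_{\bar e}=\omega(d(e)).\tag{6}$$
Suppose that $\omega\equiv1/n$. Then $l_e=1/(n\rho)$ on one-way links. Solving (6) for $e$ and $\bar e$ together gives $l_e=1/(n(\rho+1))$ on two-way links. Summing over the links leaving $v$, we obtain
$$\frac{a(v)}{\rho}+\frac{b(v)}{\rho+1}=1,\qquad v\in V.\tag{7}$$

Assume that two sensors have different pairs. Subtracting their equations gives a nontrivial linear equation for $\rho$ with integer coefficients. So $\rho$ is rational and, being an algebraic integer, is an integer. Now $a(v)(\rho+1)+b(v)\rho=\rho(\rho+1)$ shows that $\rho$ divides $a(v)$. The only possible pairs are therefore $(\rho,0)$ and $(0,\rho+1)$, and both occur. Every link leaving a sensor of the second kind is two-way, so it ends at another sensor of the second kind. This contradicts strong connectivity.

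Conversely, let all pairs equal $(a,b)$. The graph $\tilde G$ has $n(a+b/2)>n$ edges, so $a/\lambda+b/(\lambda+1)=1$ has a solution $\lambda>1$. Set $l_e=1/(n\lambda)$ on one-way links and $l_e=1/(n(\lambda+1))$ on two-way links. This is a positive left eigenvector of $A$ with eigenvalue $\lambda$. Hence $\lambda=\rho$, and since $\rho$ is simple, $\omega\equiv1/n$.

Finally, a regular two-way network with more than one cycle has degree at least 3. As in the proof of Lemma 4.1(c), the links entering any given sensor share a label in $\mathbf Z_p$. This sensor label increases by 1 along each link, and also along its reverse. So $p$ divides 2, and $p=2$ yields a bipartition. Conversely, all circuits of a bipartite network are even. ∎

*Example 4.2:* (Tori) The $3\times3$ torus considered in [1] is a MAP network. Adding or deleting any single link destroys this property.

The $4\times4$ torus is not even a consensus network. Exactly $4\cdot3^{j-1}$ walks of length $j\ge1$ end at $v$, and the parity of $j$ determines on which side of the bipartition they start. The weight of $v$'s own side thus tends to $3/4$ along even rounds and to $1/4$ along odd rounds. Let $M=2$, and let $u^{H_1}-u^{H_2}$ equal $2$ on one side and $-1$ on the other. Then $H_1$ is the unique MAP estimate. Yet $\langle q_k^v,u^{H_1}-u^{H_2}\rangle$ approaches $5/4$ and $-1/4$ in alternate rounds, so every sensor changes its decision forever. □

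We turn to the time needed for consensus. For a consensus network, define
$$T(G,\varepsilon)=\min\{k_0:\ \|q_k^v-\omega\|_1\le\varepsilon\ \text{ for all }v\in V,\ k\ge k_0\}.$$
This measures the time needed to resolve a relative margin of order $\varepsilon$. Indeed, if $y=u^{h'}-u^h$ satisfies $\langle\omega,y\rangle\ge2\varepsilon\|y\|_\infty$, then (1) gives
$$\hat\pi_k^v(h)\le\hat\pi_k^v(h')\exp\big(-\varepsilon\|y\|_\infty t_k(v)\big),\qquad k\ge T(G,\varepsilon).$$
Conversely, suppose that $\|q_k^v-\omega\|_1>\varepsilon$. Subtracting a constant from the sign vector of $\omega-q_k^v$ gives a vector $y$ with $\|y\|_\infty\le2$, $\langle\omega,y\rangle>\varepsilon/2$ and $\langle q_k^v,y\rangle<-\varepsilon/2$.

In what follows, $\kappa=3$ for general networks and $\kappa=2$ for two-way networks.

*Theorem 4.3:* (a) Every strongly connected consensus network with $n$ sensors and more than one cycle satisfies
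$$T(G,\varepsilon)\le n^{(\kappa+o(1))n}\log(2/\varepsilon),\qquad0<\varepsilon\le1,$$
where the $o(1)$ term depends only on $n$.

(b) For each $\kappa\in\{2,3\}$ and all large $n$, there is such a network with at most $n$ sensors, two-way if $\kappa=2$, for which $A$ is primitive and
$$T(G,1/2)\ge n^{(\kappa-o(1))n}.$$

The proof uses two lemmas, both under the assumptions of part (a).

*Lemma 4.2:* (a) Any walk can be shortened by deleting links, keeping its first and last links, until it has at most two transitions at each sensor.

(b) If a transition $(e,f)$ occurs in a walk from $z$ to $z$, then it occurs in such a walk of length at most $\kappa n$.

*Proof.* (a) If a link is repeated, cut out the part between its occurrences. Now suppose that the links are distinct and there are three transitions at one sensor. The outgoing link of the third is the reverse of at most one of the first two incoming links. It therefore follows one of them, which shortens the walk.

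(b) Write $e=(w,y)$ and $f=(y,w')$. We first build a walk from $z$ with last link $e$.

If $w$ is reachable from $z$ without the link $(y,w)$, take such a path, append $e$, and put $X=\emptyset$.

Otherwise, let $X$ be the component of $w$ in $G-y$. No sensor of $X$ is reachable from $z$ without $(y,w)$. Hence $z,y,w'\notin X$, and a path from $z$ to $y$ misses $X$. In the given walk, consider the last use of $(y,w)$ before the occurrence of $e$. Between these two links the walk does not visit $y$, since otherwise $w$ would be reachable without $(y,w)$. So it stays in $X$. By (a), there is a walk of length at most $2|X|+1$ with first link $(y,w)$ and last link $e$. Append it to a path from $z$ to $y$. There is no backtracking at the junction, because the path misses $w$.

In both cases the result is a path that misses $X$, followed by at most $2|X|+1$ links. Its length is at most $n+|X|$.

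The same argument with all links reversed gives a walk to $z$ with first link $f$ and length at most $n+|X'|$. Here $X'$ is empty or is the component of $w'$ in $G-y$, and $z,y,w\notin X'$. Since $w'\notin X$, the sets $X$ and $X'$ are disjoint. Concatenating the two walks gives length at most $3n$.

In a two-way network, $X$ and $X'$ are attached to the other sensors only through $y$. The two paths used above have their ends outside $X\cup X'$, so they miss both sets. The two lengths are then at most $n+|X|-|X'|$ and $n+|X'|-|X|$, which sum to $2n$. ∎

For transitions within $C$, define
$$P(e,f)=\frac{l_f}{\rho\,l_e},\qquad\mu(e)=r_el_e,\qquad\nu(e,f)=\mu(e)P(e,f)=\frac{r_el_f}{\rho},$$
and let $P(e,f)=0$ for other pairs in $C$. By the eigenvector equations, $P$ is a stochastic matrix on $C$ with stationary law $\mu$. Let $\Phi$ be the minimum of $\nu$ over the transitions within $C$.

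*Lemma 4.3:* $\Phi\ge n^{-(\kappa+o(1))n}$.

*Proof.* Some $e_0\in C$ has $\mu(e_0)\ge n^{-2}$. By Lemma 4.2(a) and (3), $r_e\ge\rho^{-2n}r_{e_0}$ and $l_f\ge\rho^{-2n}l_{e_0}$ for all $e,f\in C$. So $\Phi\ge n^{-2}\rho^{-4n-1}$, which suffices if $\rho\le4\sqrt n$.

Let $\rho>4\sqrt n$, and let $(E_0,E_1)$ have law $\nu$. Both marginals are $\mu$, so the conditional entropies satisfy
$$H(E_0\mid E_1)=H(E_1\mid E_0)=-\mathbf E\log P(E_0,E_1)=\log\rho.$$
At each sensor, mark one outgoing link with the largest value of $l$, and one incoming link with the largest value of $r$. Let $\beta$ be the probability that $E_1$ is not the marked outgoing link at $d(E_0)$. Conditioning on this event gives $\log\rho\le\log2+\beta\log n$. Hence
$$\beta\ge\frac12+\frac{\log2}{\log n}.$$
The same bound holds for the probability that $E_0$ is not the marked incoming link there. Both events therefore occur together with probability at least $2\log2/\log n\ge1/n$.

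There are at most $n^3$ transitions. So at some sensor $z$ there is a transition $(e_1,f_1)$ that uses neither marked link and has $\nu(e_1,f_1)\ge n^{-4}$. Thus $z$ has two incoming links with $r\ge r_{e_1}$ and two outgoing links with $l\ge l_{f_1}$.

By irreducibility and Lemma 4.2(b), any transition $(e,f)$ within $C$ lies on a walk from $z$ to $z$ of length at most $\kappa n$. At least one of the two incoming links can precede this walk, and at least one of the two outgoing links can follow it. By (3),
$$\nu(e,f)\ge\rho^{-\kappa n}\nu(e_1,f_1)\ge n^{-\kappa n-4}.\qquad∎$$

*Proof of Theorem 4.3.* (a) By Theorem 4.1, $p=1$, so $A_C^J$ is positive for $J=n^4$. Let $Pg=\lambda g$ with $\lambda\ne1$ and $\sum_e\mu(e)|g(e)|^2=1$. Then $g$ has mean zero under $\mu$, and expanding the square gives
$$\sum_{(e,f)}\nu(e,f)\,|g(f)-\lambda g(e)|^2=1-|\lambda|^2.$$
So $|g(f)-\lambda g(e)|\le\delta$ for every transition within $C$, where $\delta^2=(1-|\lambda|^2)/\Phi$. Following a walk with exactly $J$ transitions, we get $|g(f)-\lambda^Jg(e)|\le J\delta$ for all $e,f\in C$. Fixing $e$ shows that the variance of $g$, which is 1, is at most $J^2\delta^2$. Therefore
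$$|\lambda|\le1-2\gamma,\qquad\gamma=\frac{\Phi}{4n^8}.$$
Since $P$ is similar to $A_C^T/\rho$, this bounds every eigenvalue of $A/\rho$ except the simple eigenvalue 1.

The circle $|\zeta|=1-\gamma$ is at distance at least $\gamma$ from all eigenvalues of $A/\rho$. On this circle, Cramer's rule bounds the entries of $(\zeta I-A/\rho)^{-1}$ by $B=((n+1)/\gamma)^{n^2}$. By Cauchy's formula, the entries of $\rho^{-j}A^j-rl^T$ have modulus at most $B(1-\gamma)^j$.

Positivity of the integer matrix $A_C^J$ gives $\rho^J\ge2$, and so $\rho(1-\gamma)\ge1$. Summing (2), we obtain for $k\ge1$
$$\|W_k(v,\cdot)-\alpha_{k-1}i(v)\,\omega\|_1\le2n^3Bk\,\rho^{k-1}(1-\gamma)^{k-1}.$$
By attachment, Lemma 4.2(a) and (3), $i(v)\ge\rho^{-2n}r_{e_0}\ge n^{-2n-2}$, where we used $l_{e_0}\le1$. Normalizing gives
$$\|q_k^v-\omega\|_1\le4n^{2n+5}Bk(1-\gamma)^{k-1}\le\exp\big(n^{O(1)}-\gamma k/2\big).$$
Part (a) now follows from Lemma 4.3.

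(b) Let $m=\lfloor n/\log n\rfloor$, and choose $L\in\{n-3m-6,\,n-3m-5\}$ not divisible by 3. Take groups $U_i$, $i\in\mathbf Z_\kappa$, of $m$ sensors each, with a link from every sensor of $U_i$ to every sensor of $U_{i+1}$. Let $U$ be their union. Add a two-way path $y_0,\dots,y_L$ as follows.

- If $\kappa=2$, identify $y_0$ with a sensor of $U_0$, and attach a two-way triangle at $y_L$.
- If $\kappa=3$, attach a cyclically oriented one-way triangle at each end of the path. Add a one-way link from a sensor of $U_0$ to $y_0$, and another from $y_L$ to a sensor of $U_{L+2}$.

Both networks are strongly connected and have at most $n$ sensors, and every link lies on a circuit. There are circuits of lengths 3 and 4 in the first, and of lengths 3 and $2L+6$ in the second. So $A$ is primitive by Lemma 4.1(c).

An *excursion* is a walk that starts by leaving $U$ and ends at its first return to $U$. If $\kappa=2$, every excursion has length at least $2L$. If $\kappa=3$, an excursion either crosses the path at least three times, or crosses it once and has length congruent to $L+2$ modulo 3. In both networks, then, any excursion shorter than $\kappa L$ advances the group index by its length, as walks inside $U$ do.

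Fix $v\in U_0$ and $k$. We bound three classes among the $t=t_k(v)$ walks of length at most $k$ that end at $v$. Only one link leaves $U$ and only one enters it. Each sensor outside $U$ has at most three incoming and three outgoing links.

*Walks that start in $U$ and have length less than $k$.* Each can be extended backwards by one link in at least $m-1$ ways. So there are at most $t/(m-1)$ of them.

*Walks that start outside $U$.* Suppose that the walk first reaches $U$ after $\ell\ge1$ links. There are at most $3^\ell$ choices for this initial part. It can be replaced by at least $(m-1)^\ell$ walks of the same length inside $U$. Summing over $\ell$, this class has at most $t\sum_{\ell\ge1}(3/(m-1))^\ell=O(t/m)$ members.

*Walks that contain an excursion of length $\ell\ge\kappa L$.* Fix $\ell$ and the position at which the excursion begins. There are at most $3^\ell$ such excursions, all with the same endpoints. Choose $\ell'\in\{\ell-2,\ell-1,\ell\}$ to match the group indices of these endpoints, and replace the excursion by a walk of length $\ell'$ inside $U$. Each new sensor has to differ only from those two steps before and after it. So there are at least $(m-2)^{\ell-3}$ replacements. The resulting walk is among the $t$ walks, and it determines the replacement and the two retained parts. Summing over positions and $\ell$, for large $m$ this class has at most
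$$2kt\,m^3\big(3/(m-2)\big)^{\kappa L}$$
members.

Every remaining walk has length $k$ and starts in $U_{-k}$. Hence, for large $n$, the vector $q_k^v$ gives weight at least $0.9$ to $U_{-k}$ whenever
$$k\le k^*=\Big\lfloor m^{-4}\big((m-2)/3\big)^{\kappa L}\Big\rfloor.$$
It follows that $\|q_{k^*}^v-q_{k^*-1}^v\|_1\ge1.6$. These two vectors cannot both be within $1/2$ of $\omega$, so $T(G,1/2)\ge k^*=n^{(\kappa-o(1))n}$. ∎

*Example 4.3:* (Regular networks) The proof of part (a) gives $T(G,\varepsilon)\le n^{O(1)}\Phi^{-1}\log(2/\varepsilon)$. On a connected, regular, non-bipartite two-way network of degree at least 3, the law $\nu$ is uniform, so $\Phi\ge n^{-3}$. On these MAP networks a polynomial number of rounds is therefore enough. □

## V. Conclusion

We have characterized the fixed directed networks on which synchronous belief propagation reaches consensus for almost all positive likelihoods, and those on which the consensus is the MAP estimate. Once a network has more than one cycle, MAP consensus requires aperiodicity and identical counts of outgoing one-way and two-way links at all sensors.

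For strongly connected consensus networks with more than one cycle, the worst-case time at fixed accuracy is $n^{(3+o(1))n}$, and $n^{(2+o(1))n}$ for two-way networks. Primitivity alone therefore gives no practical guarantee on delay. Exact ties in the weighted likelihood and time-varying links are not treated here.
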